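\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\pa}{\pi_{\mathrm{A}}}
\newcommand{\pl}{\pi_{\mathrm{L}}}
\newcommand{\ea}{\eta_{\mathrm{A}}}
\newcommand{\eb}{\eta_{\mathrm{B}}}
\newcommand{\el}{\eta_{\mathrm{L}}}
\newcommand{\thab}{\theta_{\mathrm{AB}}}
\newcommand{\thla}{\theta_{\mathrm{LA}}}
\newcommand{\thlb}{\theta_{\mathrm{LB}}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Exact Conditions for Uniqueness and Convergence of the User Equilibrium
in a Hybrid Spectrum and Information Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study user subscriptions in HySIM, the hybrid spectrum and information market
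of Luo, Gao, and Huang, in which congestion coexists with a positive network
externality. Their equilibrium theorem relies on a sufficient condition for
uniqueness. We replace it with necessary and sufficient conditions. We assume
smooth monotone externalities, strictly ranked services, and a positive analytic
density of user types. First, we describe all equilibria at all prices, and we
determine exactly when the equilibrium is unique at every price pair. Second, we
prove that at any given prices, simultaneous best responses converge from every
initial state if and only if there is no cycle of period two. This holds even
with a continuum of equilibria. Third, we determine exactly when the market
converges at every price pair. With uniform types and a concave information value
$g$, the condition is that $(L-f(z)-g(z))/z$ be strictly decreasing, where $L$
and $f$ are the utilities of licensed and shared channels. Examples show that the
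earlier condition can be conservative by an arbitrarily large factor, and that
neither of uniqueness and convergence implies the other.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background}

In a TV white space network, a geo-location database tells unlicensed devices
which channels they may share. The database can also sell information about the
quality of these channels, and it can broker exclusive leases of licensed
channels. Luo, Gao, and Huang \cite{hysim} combined these roles in the HySIM
model. Each user chooses a free \emph{basic} service with utility $B$, an
\emph{advanced} information service with utility $A$, or a \emph{leasing} service
with utility $L$. Congestion lowers both $A$ and $B$, while the information value
$A-B=g(\ea)$ grows with the share $\ea$ of information buyers.

Pricing and bargaining in this market rest on a prediction of the users' response
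to prices. The main theorem of \cite{hysim} (Theorem~1 there) gives such a
prediction. It describes a unique equilibrium for uniformly distributed types,
provided that\footnote{Proposition~2 of \cite{hysim} literally asks for
\eqref{eq:old} at \emph{some} market state. We read it as a requirement at
\emph{every} state, since one state does not suffice. For example, with $B=0$,
$L=3$, and $g(z)=1+2z-z^2$, \eqref{eq:old} holds at $\ea=1$, but
Theorem~\ref{thm:unique} below gives multiple equilibria at some prices.}
\begin{equation}\label{eq:old}
\frac{g'(\ea)}{g(\ea)}\cdot\frac{L-B}{L-A}\le 1 .
\end{equation}
The authors point out that \eqref{eq:old} is not necessary. They also state that
the market always converges, even when it has several equilibria.

Related results fall into two groups. The first concerns \emph{subscription
markets}. The extended version of HySIM \cite{integrated} again gives a
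sufficient condition for a unique and stable equilibrium. For an information
market without congestion, \cite{minegold} gives a scalar equilibrium equation
and a price-dependent sufficient condition similar to \eqref{eq:old}. For
congestion alone, Ren \emph{et al.} \cite{ren} prove uniqueness and give a
sufficient condition for convergence, and Bhattacharya and Makiranta \cite{bm}
prove uniqueness under very general preferences. For a single network good, the
link between multiplicity and a non-monotone inverse demand is classical
\cite{rohlfs,gordon}, and we use this idea in Section~\ref{sec:eq}.

The second group concerns \emph{dynamics without period two}. Coppel
\cite{coppel} proved that all orbits of a continuous map of a compact interval
converge if the map has no orbit of period two. Related results for second-order
recurrences assume monotonicity in both arguments \cite{kl}. Bonino \cite{bonino}
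showed that the absence of period two rules out non-trivial recurrence for
orientation-reversing homeomorphisms of the sphere. These results do not cover
the HySIM update, which is two-dimensional and in general neither monotone nor
injective.

To our knowledge, exact conditions were not known for either uniqueness or
convergence in the hybrid market. This paper provides both.

\subsection{Contributions}

We consider the user layer (Layer III) of HySIM, with one database and one
licensee. Our standing assumptions are smooth monotone externalities, $L>A>B$,
and a positive analytic type density. The convexity, concavity, and uniformity
assumptions of \cite{hysim} are used only where we say so.

\begin{itemize}
\item \emph{Equilibrium and Uniqueness (Section~\ref{sec:eq}):}
Theorem~\ref{thm:eq} reduces all equilibria at any prices to one scalar equation.
Theorem~\ref{thm:unique} shows that the equilibrium is unique at every price pair
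if and only if an explicit feedback gain is at most one, and does not equal one
along certain arcs.

\item \emph{Convergence (Section~\ref{sec:dyn}):}
Theorem~\ref{thm:two} shows that the market converges from every initial state at
given prices if and only if it has no cycle of period two. This is the main
technical result. Theorem~\ref{thm:all} turns it into an explicit criterion for
convergence at every price pair. For uniform types and concave $g$, the criterion
involves a single function of one variable.

\item \emph{Comparison (Section~\ref{sec:compare}):}
In the model of \cite{hysim}, condition \eqref{eq:old} implies both of our
criteria, but both can hold while \eqref{eq:old} fails by any factor. We also
correct the case distinction in Theorem~1 of \cite{hysim}, and we show that the
market does not always converge.
\end{itemize}

\section{System Model}\label{sec:model}

\subsection{Services and Users}

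There is a unit mass of users, whose types $\theta\in[0,1]$ have distribution
function $F$. We set $F(\theta)=1$ for $\theta\ge1$. Given an information price
$\pa\ge0$ and a channel price $\pl\ge0$, a type-$\theta$ user obtains
\[
\theta B,\qquad \theta A-\pa,\qquad \theta L-\pl
\]
from the basic, advanced, and leasing services, respectively. The corresponding
market shares $\eb,\ea,\el$ sum to one. We call $(\el,\ea)$ the \emph{market
state}.

\subsection{Network Externalities}

As in \cite{hysim}, $L$ is a constant, and
\[
B=f(1-\el),\qquad A=f(1-\el)+g(\ea).
\]
The following assumptions hold throughout. Derivatives at $1$ are taken from the
left.

\begin{assumption}\label{as:fg}
The functions $f$ and $g$ are continuous on $[0,1]$ and continuously
differentiable on $(0,1]$. Moreover, $f$ is non-increasing, $g$ is
non-decreasing, and $L>A>B$ at every market state.
\end{assumption}

\begin{assumption}\label{as:F}
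The types have a density $F'$ that is positive and continuous on $(0,1]$, and
real analytic on $(0,1)$.
\end{assumption}

Analyticity enters only through Lemma~\ref{lem:local}, which handles a continuum
of equilibria. By the \emph{original model} we mean the special case in
\cite{hysim}: $F$ is uniform, $f$ is non-negative and convex, $g$ is concave, and
both are continuously differentiable on $[0,1]$.

\subsection{Market Dynamics}

Prices are fixed and time is slotted. In each slot, all users simultaneously
choose a best service against the previous state. This defines the
\emph{successor} of each state.

\begin{definition}[Equilibrium and Convergence]
A market equilibrium is a state equal to its successor. A two-cycle is a pair of
distinct states, each the successor of the other. The market is globally
convergent at $(\pl,\pa)$ if from every initial state it converges to a market
equilibrium, which may depend on the initial state.
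\end{definition}

\section{User Behavior and Market Equilibrium}\label{sec:eq}

We first express the users' choices through two thresholds. We then find all
equilibria and characterize uniqueness.

\subsection{User's Best Strategy}

A pair of thresholds $0\le y\le x$ represents the state
\[
\el=1-F(x),\qquad \ea=F(x)-F(y).
\]
We allow thresholds to exceed one. At this state, the utility gaps $L-B$, $A-B$,
and $L-A$ equal, respectively,
\begin{align*}
h(x)&\triangleq L-f(F(x)),\\
G(x,y)&\triangleq g(F(x)-F(y)),\\
D(x,y)&\triangleq h(x)-G(x,y).
\end{align*}
All three are continuous, bounded, and bounded away from zero. The function $h$
is non-decreasing. In the variable $y$, $G$ is non-increasing and $D$ is
non-decreasing. We write
\[
p\triangleq\pa,\qquad q\triangleq\pl-\pa .
\]
The types that are indifferent between two services are $\thab=p/G$, $\thla=q/D$,
and $\thlb=\pl/h$. The next lemma restates Lemma~1 of \cite{hysim} for a general
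$F$.

\begin{lemma}\label{lem:update}
The successor of $(x,y)$ is represented by
\begin{equation}\label{eq:update}
x^+=\max\{q/D,\ \pl/h\},\quad y^+=\min\{p/G,\ \pl/h\}.
\end{equation}
If $ph<\pl G$, then $y^+=p/G<q/D=x^+$. Otherwise, $y^+=x^+=\pl/h$.
\end{lemma}

\begin{proof}
The type $\thlb$ is the average of $\thab$ and $\thla$ with positive weights
$G/h$ and $D/h$. If $\thab<\thlb$, the types between $\thab$ and $\thla$ buy
information, lower types use the basic service, and higher types lease.
Otherwise, almost no user buys information, and the types above $\thlb$ lease.
\end{proof}

\subsection{Market Equilibrium}

Let $x^\dagger\ge0$ be the unique solution of $xh(x)=\pl$. For $q>0$ and
$a\in[0,1]$, let $X(a)>0$ solve
\begin{equation}\label{eq:X}
x\,\bigl(h(x)-g(a)\bigr)=q .
\end{equation}
The left side is strictly increasing once it is positive, and it is unbounded
because $h(1)>g(1)$. Hence $X(a)$ exists and is unique. It is continuous in
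$(a,q)$ and non-decreasing in $a$. Define
\[
S(a)\triangleq F(X(a))-F(p/g(a)).
\]
For constant $f$ and uniform types, $\max\{S,0\}$ is the update map of
\cite{minegold}. With congestion it no longer describes the dynamics, but it
still describes the equilibria.

\begin{theorem}[Market Equilibrium]\label{thm:eq}
Fix any price pair.
\begin{itemize}
\item[(a)] An equilibrium with $\ea=0$ exists if and only if
$p\ge g(0)\min\{x^\dagger,1\}$. In that case it has $\el=1-F(x^\dagger)$. If
$q\le0$, it exists and is the only equilibrium.
\item[(b)] If $q>0$, the equilibria with $\ea>0$ are exactly the states
$(1-F(X(a)),a)$ with $a>0$ and $S(a)=a$. Moreover, the condition in (a) is
equivalent to $S(0)\le0$.
\end{itemize}
Thus, for $q>0$, the equilibria correspond one-to-one to the fixed points of
$\max\{S,0\}$ in $[0,1]$, and at least one exists.
\end{theorem}

\begin{proof}
(a) Consider a state with $\ea=0$. Its successor has no information buyers if and
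only if $p/g(0)\ge\min\{\thlb,1\}$. The successor's leasing share is then
$1-F(\thlb)$. If $\el=1-F(\thlb)$, then $L-B=h(\thlb)$, so $\thlb=x^\dagger$.
Conversely, $\el=1-F(x^\dagger)$ gives $\thlb=x^\dagger$. If $q\le0$, then
$p\ge\pl\ge g(0)x^\dagger$, and no successor has information buyers.

(b) At an equilibrium with $\ea=a>0$, Lemma~\ref{lem:update} gives
$1-\el=F(\thla)$. Hence $\thla$ solves \eqref{eq:X}, and $a=S(a)$. Conversely, if
$a=S(a)>0$, the stated pair is a feasible state. At this state
$\thla=X(a)>\thab$, so it is its own successor.

Finally, put $y_0=p/g(0)$. Each of $X(0)\le y_0$ and $x^\dagger\le y_0$ is
equivalent to $y_0h(y_0)\ge\pl$. Also, $S(0)\le0$ means that
$y_0\ge\min\{X(0),1\}$. This proves the last claim in (b). Existence follows
because $\max\{S,0\}$ maps $[0,1]$ continuously into itself.
\end{proof}

\subsection{Uniqueness}

Let $r(\theta)=\theta F'(\theta)$, with $r(0)=0$. On the triangle
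$\T=\{(x,y):0\le y<x\le1\}$, define the \emph{feedback gain}
\begin{equation}\label{eq:gain}
\Gamma(x,y)\triangleq g'(\ea)\left[\frac{r(x)}{D+xh'(x)}+\frac{r(y)}{G}\right],
\end{equation}
where $\ea=F(x)-F(y)$. Its two terms measure the users that better information
attracts from the leasing service and from the basic service. Congestion weakens
the first flow through $h'(x)$.

A \emph{critical arc} is a non-constant continuous path in $\T$ along which
$\Gamma=1$ and $xD(x,y)$ is constant.

\begin{theorem}[Uniqueness]\label{thm:unique}
The market equilibrium is unique at every price pair if and only if $\Gamma\le1$
on $\T$ and there is no critical arc. If $\Gamma>1$ somewhere, there are at least
three equilibria on a non-empty open set of price pairs. If there is a critical
arc, some price pair has a continuum of equilibria.
\end{theorem}

\begin{proof}
\emph{Step 1: Inverse demand.}
Fix $q>0$ and let $b(a)=F(X(a))-a$. Where $b(a)\ge0$, put
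\[
y(a)=F^{-1}(b(a))\in[0,1],\qquad P(a)=g(a)y(a).
\]
By Theorem~\ref{thm:eq}, $a>0$ is an equilibrium share if and only if $b(a)\ge0$
and $P(a)=p$. The share $a=0$ is an equilibrium share if and only if $P(0)\le p$.

For $a>0$ and $X(a)<1$, differentiating \eqref{eq:X} gives
\begin{equation}\label{eq:Xprime}
X'(a)=\frac{Xg'(a)}{h(X)-g(a)+Xh'(X)} .
\end{equation}
On an open interval where $b>0$, we therefore have
\begin{equation}\label{eq:Pprime}
\frac{F'(y)}{g}\,P'=
\begin{cases}
\Gamma(X,y)-1,& X<1\text{ throughout},\\
g'r(y)/g-1,& X\ge1\text{ throughout}.
\end{cases}
\end{equation}
Direct differentiation also gives
\begin{equation}\label{eq:edge}
\frac{d}{dx}\bigl[xD(x,0)\bigr]=\bigl(D(x,0)+xh'(x)\bigr)\bigl(1-\Gamma(x,0)\bigr).
\end{equation}

\emph{Step 2: Sufficiency.}
Suppose that $\Gamma\le1$ and there is no critical arc. By \eqref{eq:edge},
$xD(x,0)$ is strictly increasing on $[0,1]$. Suppose that some price pair has two
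equilibria. Then $q>0$, and their information shares satisfy $a_1<a_2$.

For $\theta=F^{-1}(a)$, the inequality $b(a)\ge0$ is equivalent to
$\theta D(\theta,0)\le q$. This holds at $a_2$, so it holds strictly for $a<a_2$.
Hence $b>0$ on $[0,a_2)$. Since $X$ is monotone, $(0,a_2)$ splits into at most
two intervals, one for each case of \eqref{eq:Pprime}. In the first case
$P'\le0$. In the second case $P'<0$, because $g'r(y)/g$ is either zero or
strictly less than $\Gamma(1,y)$.

Thus $P$ is non-increasing on $[0,a_2]$. Since $P(a_1)\le p=P(a_2)$, it is
constant on $[a_1,a_2]$. It follows that $X<1$ and $\Gamma(X,y)=1$ on
$(a_1,a_2)$. As $XD(X,y)=q$ there, we obtain a critical arc, a contradiction.

\emph{Step 3: Necessity.}
Suppose that $\Gamma(x,y)>1$. By continuity in $x$, we may take $x<1$. Set
$p=yG$, $q=xD$, and $a=F(x)-F(y)$. Then $S(a)=a$, and \eqref{eq:Xprime} gives
$S'(a)=\Gamma(x,y)>1$. So there are $0<a_-<a_+<1$ with $S(a_-)<a_-$ and
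$S(a_+)>a_+$. These inequalities persist at nearby prices. They give a fixed
point of $\max\{S,0\}$ in each of $[0,a_-)$, $(a_-,a_+)$, and $(a_+,1]$.

Suppose instead that there is a critical arc, and let $q$ be the value of $xD$ on
it. Its points have the form $(X(a),y(a))$, where $a$ ranges over a
non-degenerate interval. On this interval $g'>0$, so $X$ is strictly increasing,
and $X<1$ in the interior. Either $b\equiv0$ and $P\equiv0$, or $b>0$ on an open
subinterval, where $P'=0$ by \eqref{eq:Pprime}. In both cases a single price $p$
supports an interval of equilibrium shares.
\end{proof}

In particular, $\Gamma<1$ is sufficient and $\Gamma\le1$ is necessary. Critical
arcs decide only the borderline case.

\section{Market Dynamics and Convergence}\label{sec:dyn}

We now ask whether the market reaches an equilibrium. With several equilibria,
the update cannot be a contraction. We instead reduce it to a second-order
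recurrence and apply a topological argument.

\subsection{Convergence at Given Prices}

If $\pl=0$, almost every user leases from the first slot onward. So let $\pl>0$,
and put $I=[\pl/\max h,\ \pl/\min D]$. For $u,v\in I$, define
\begin{align}
Y(u,v)&\triangleq\frac{pv}{\max\{p,\ vh(u)-q\}},\label{eq:Y}\\
\Phi(u,v)&\triangleq\max\left\{\frac{q}{D(v,Y(u,v))},\ \frac{\pl}{h(v)}\right\},
\label{eq:Phi}
\end{align}
with $Y\equiv0$ when $p=0$. Let $(x_t,y_t)$, $t\ge1$, be the thresholds generated
by \eqref{eq:update}.

\begin{lemma}[Reduction]\label{lem:reduce}
The map $\Phi:I^2\to I$ is continuous and non-decreasing in its first argument.
For $t\ge2$,
\begin{equation}\label{eq:rec}
y_t=Y(x_{t-1},x_t),\qquad x_{t+1}=\Phi(x_{t-1},x_t).
\end{equation}
If the market has no two-cycle, then
\begin{equation}\label{eq:no2}
\Phi(u,v)=u\ \text{ and }\ \Phi(v,u)=v\quad\Longrightarrow\quad u=v .
\end{equation}
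\end{lemma}

\begin{proof}
The function $Y$ is continuous, takes values in $[0,v]$, and is non-increasing in
$u$. This gives the first claim when $q>0$. When $q\le0$, we simply have
$\Phi=\pl/h(v)$.

In the first case of Lemma~\ref{lem:update}, $x^+h(x)-q=x^+G>p$, so
$Y(x,x^+)=p/G$. In the second case, $x^+h(x)-q=p>0$, so $Y(x,x^+)=x^+$. Thus
$y^+=Y(x,x^+)$ in both cases, which proves \eqref{eq:rec}.

Suppose that $u\ne v$ violate \eqref{eq:no2}. By the same identity, the update
\eqref{eq:update} exchanges $(v,Y(u,v))$ and $(u,Y(v,u))$. These pairs represent
distinct states, because they produce different values of $x^+$. Hence they form
a two-cycle.
\end{proof}

The two externalities act in opposite directions on the second argument of
$\Phi$. The next lemma needs no monotonicity in that argument.

\begin{lemma}[Vanishing Steps]\label{lem:planar}
Let $I$ be a compact interval. Let $\Phi:I^2\to I$ be any continuous function
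that is non-decreasing in its first argument and satisfies \eqref{eq:no2}. Then
every solution of $x_{t+1}=\Phi(x_{t-1},x_t)$ satisfies $x_{t+1}-x_t\to0$.
\end{lemma}

The market could still drift back and forth along a continuum of equilibria. The
following property of \eqref{eq:Phi} will exclude this.

\begin{lemma}[Local Form]\label{lem:local}
Let $\Phi$ be given by \eqref{eq:Phi} and satisfy \eqref{eq:no2}. Suppose that
$\Phi(c,c)=c$ for all $c$ in a non-degenerate interval $J$. Then there are a
non-empty open interval $U\subset J$, an integer $k\ge1$, and
$\varepsilon\in\{-1,1\}$ such that
\begin{equation}\label{eq:local}
\sgn\bigl(\Phi(u,v)-u\bigr)=\varepsilon\,\sgn\bigl((u-v)^k\bigr),\quad u,v\in U.
\end{equation}
\end{lemma}

Both lemmas are proved in the Appendix.

\begin{theorem}[Convergence at Given Prices]\label{thm:two}
At any price pair, the market is globally convergent if and only if it has no
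two-cycle.
\end{theorem}

\begin{proof}
A two-cycle does not converge. Conversely, suppose that there is none, and that
$\pl>0$. By Lemmas~\ref{lem:reduce} and~\ref{lem:planar}, $x_{t+1}-x_t\to0$.
Hence the limit points of $(x_t)$ form an interval $J$, and $\Phi(c,c)=c$ on $J$.
If $J$ is a single point, then $y_t$ also converges by \eqref{eq:rec}, and the
limit is an equilibrium by continuity.

Suppose that $J$ is non-degenerate. Take $U,k,\varepsilon$ from
Lemma~\ref{lem:local}, and let $c$ be the midpoint of $U$. The steps vanish, and
there are limit points on both sides of $c$. So there are arbitrarily late
\emph{upward crossings}
\[
\max\{x_{t-1},x_t\}\le c<x_{t+1},
\]
and arbitrarily late \emph{downward crossings}
\[
\min\{x_{t-1},x_t\}\ge c>x_{t+1}.
\]
Consider only times after which every step is shorter than a quarter of the
length of $U$. The three terms of each crossing then lie in $U$.

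If $k$ is even, \eqref{eq:local} allows $x_{t+1}-x_{t-1}$ only one non-zero sign
inside $U$. This excludes one of the two kinds of crossing, a contradiction.

If $k$ is odd, take an upward crossing. Since
$\Phi(x_{t-1},x_t)>x_t=\Phi(x_t,x_t)$, monotonicity gives $x_{t-1}>x_t$. Together
with $x_{t+1}>x_{t-1}$, this forces $\varepsilon=1$. Let $K_s$ be the closed
interval with endpoints $x_s$ and $x_{s+1}$. By \eqref{eq:local},
$K_{s+1}\supset K_s$ whenever $K_s\subset U$. Now $c\in K_t$, and any $K_s$ with
$s\ge t$ that contains $c$ lies in $U$. By induction, $K_s\supset K_t$ for all
$s\ge t$. Since $K_t$ has positive length, the steps do not vanish, which is
again a contradiction.
\end{proof}

\subsection{Convergence at All Prices}

It remains to determine when some price pair has a two-cycle. For $\rho\ge0$ and
$x>0$ with $x\ge\rho g(0)$, the function $y-\rho G(x,y)$ is strictly increasing
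in $y$ and has exactly one zero in $[0,x]$. Denote this zero by $y_\rho(x)$. It
is continuous in $(\rho,x)$. Define
\[
\varphi_\rho(x)\triangleq D(x,y_\rho(x))/x .
\]
The numerators of $\varphi_\rho(x)$ and $h(x)/x$ do not depend on $x$ when
$x\ge1$. So the conditions below need to be checked only for $x\le1$.

\begin{theorem}[Convergence at All Prices]\label{thm:all}\leavevmode
\begin{itemize}
\item[(a)] The market is globally convergent at every price pair if and only if
$h(x)/x$ and all the functions $\varphi_\rho$, $\rho\ge0$, are strictly
decreasing.
\item[(b)] Suppose that $g$ is concave, $F'$ is non-increasing, and
$\theta F'(\theta)$ is non-decreasing on $(0,1]$. (The last two conditions hold
for uniform types.) Then the market is globally convergent at every price pair if
and only if
\begin{equation}\label{eq:simple}
\varphi_0(x)=\frac{L-f(F(x))-g(F(x))}{x}
\end{equation}
is strictly decreasing on $(0,1]$.
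\end{itemize}
\end{theorem}

\begin{proof}
We write $h_i,G_i,D_i$ for the values at $(x_i,y_i)$.

\emph{Necessity in (a).}
All these functions are positive and continuous, and they tend to zero as
$x\to\infty$. If one of them is not strictly decreasing, it therefore takes the
same value at two points $x_1<x_2$.

If it is $h(x)/x$, set $y_i=x_i$ and $\pa=\pl=x_2h_1=x_1h_2$. If it is
$\varphi_\rho$, set $y_i=y_\rho(x_i)$ and
\[
q=x_2D_1=x_1D_2,\qquad p=\rho G_1G_2=y_2G_1=y_1G_2 .
\]
In both cases \eqref{eq:update} exchanges $(x_1,y_1)$ and $(x_2,y_2)$, which
gives a two-cycle.

\emph{Sufficiency in (a).}
By Theorem~\ref{thm:two}, it is enough to exclude two-cycles. A two-cycle
requires $\pl>0$, and it gives distinct pairs $(x_1,y_1)$ and $(x_2,y_2)$ that
are exchanged by \eqref{eq:update}. By \eqref{eq:rec}, $x_1\ne x_2$, so we may
take $0<x_1<x_2$.

Suppose first that $y_2=x_2$. Then $ph_1\ge\pl G_1$. Since $h_2\ge h_1$ and
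$G_2=g(0)\le G_1$, also $ph_2\ge\pl G_2$. Thus $x_2h_1=\pl=x_1h_2$, which
contradicts the strict decrease of $h(x)/x$.

Hence $y_2<x_2$, so $q=x_2D_1$ and $p=y_2G_1$. Put $\rho=y_1/G_1$, so that
$y_1=y_\rho(x_1)$. If $y_1<x_1$, then also $q=x_1D_2$ and $p=y_1G_2$. This gives
$y_2=y_\rho(x_2)$ and $\varphi_\rho(x_1)=\varphi_\rho(x_2)$, a contradiction.

If $y_1=x_1$, then $\rho>0$ and $x_1=\pl/h_2\le p/G_2$. This gives
$y_2\ge\rho G_2$, so $y_2\ge y_\rho(x_2)$. Therefore
\begin{align*}
x_2D_1=\pl-p&=x_1(h_2-y_2/\rho)\\
&\le x_1\bigl(h_2-y_\rho(x_2)/\rho\bigr)=x_1D(x_2,y_\rho(x_2)).
\end{align*}
Thus $\varphi_\rho(x_1)\le\varphi_\rho(x_2)$, again a contradiction.

\emph{Part (b).}
Necessity follows from (a). For sufficiency, take $\lambda>1$ and $0\le y\le x$
with $0<\lambda x\le1$. The assumptions on $F$ give
\[
F'(\theta)\le\lambda F'(\lambda\theta)\le\lambda F'(\theta),\qquad 0<\theta\le x .
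\]
Let $a=F(x)-F(y)$ and $b=F(y)$, and let $\tilde a,\tilde b$ be the same
quantities at $(\lambda x,\lambda y)$. Integration gives
$a\le\tilde a\le\lambda a$ and $b\le\tilde b\le\lambda b$. Since $g$ is positive,
non-decreasing, and concave, we get $g(\tilde a)\le\lambda g(a)$ and
\begin{align*}
g(\tilde a+\tilde b)-g(\tilde a)&\le g(a+\tilde b)-g(a)\\
&\le\lambda\,[g(a+b)-g(a)].
\end{align*}
Now $D(x,y)=D(x,0)+g(a+b)-g(a)$, and $D(\lambda x,0)<\lambda D(x,0)$ by
hypothesis. Hence
\begin{equation}\label{eq:radial}
G(\lambda x,\lambda y)\le\lambda G(x,y),\quad
D(\lambda x,\lambda y)<\lambda D(x,y).
\end{equation}
Adding these inequalities shows that $h(x)/x$ is strictly decreasing. For
$y=y_\rho(x)$, the first inequality gives
$\lambda y\ge\rho G(\lambda x,\lambda y)$, so $y_\rho(\lambda x)\le\lambda y$.
The second then gives
\[
D(\lambda x,y_\rho(\lambda x))\le D(\lambda x,\lambda y)<\lambda D(x,y).
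\]
So every $\varphi_\rho$ is strictly decreasing, and (a) applies.
\end{proof}

Part (b) has a simple interpretation. Under its assumptions, if the market fails
to converge at some prices, then it also has a two-cycle at some price pair where
information is free.

\section{Comparison and Examples}\label{sec:compare}

In this section types are uniform, and we write $d(z)=L-f(z)-g(z)$. Then
$\varphi_0(z)=d(z)/z$, and
\begin{equation}\label{eq:gainU}
\Gamma=g'(\ea)\left[\frac{1-\el}{L-A-(1-\el)f'(1-\el)}+\frac{\eb}{A-B}\right].
\end{equation}

\subsection{Comparison with the Earlier Condition}

\begin{corollary}\label{cor:old}
In the original model, suppose that \eqref{eq:old} holds at every state. Then
$\Gamma<1$ on $\T$, and $d(z)/z$ is strictly decreasing. Hence, at every price
pair, the equilibrium is unique and attracts every initial state.
\end{corollary}

\begin{proof}
Condition \eqref{eq:old} can be written as $g'(\ea)(1/D+1/G)\le1$. Since
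$f'\le0$, $1-\el\le1$, and $\eb<1$ on $\T$, \eqref{eq:gainU} gives $\Gamma<1$. At
$\el=1$, condition \eqref{eq:old} gives $g'(0)<d(0)$. By the convexity of $f$ and
the concavity and monotonicity of $g$,
\[
d(z)-zd'(z)\ge L-f(0)-g(1)\ge d(0)-g'(0)>0 .
\]
Now apply Theorems~\ref{thm:unique} and~\ref{thm:all}(b).
\end{proof}

For affine externalities, both criteria have closed forms.

\begin{corollary}[Affine Externalities]\label{cor:affine}
Let $f(z)=\alpha-\beta z$ and $g(z)=g_0+g_1z$ satisfy Assumption~\ref{as:fg}, and
put $\Delta=L-\alpha-g_0+2\beta$. With uniform types, the market is globally
convergent at every price pair. Its equilibrium is unique at every price pair if
and only if
\begin{equation}\label{eq:affine}
g_1\left(\frac1\Delta+\frac1{\min\{\Delta,g_0\}}\right)\le1 .
\end{equation}
\end{corollary}

\begin{proof}
The function $d$ is affine and $d(0)>0$, so $d(z)/z$ is strictly decreasing. If
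$g_1=0$, then $\Gamma=0$. Otherwise,
\[
\Gamma=\frac{g_1x}{d(0)+2\beta x-g_1(x-y)}+\frac{g_1y}{g_0+g_1(x-y)} .
\]
This is strictly increasing along rays from the origin, and strictly convex in
$y$ on the edge $x=1$. Its values at the two ends of that edge are
$g_1/(\Delta-g_1)$ and, as $y\to1$, $g_1(1/\Delta+1/g_0)$. Both are at most one
exactly when \eqref{eq:affine} holds. In that case $\Gamma<1$ on $\T$ except
possibly at $(1,0)$, so there is no critical arc.
\end{proof}

For example, take $f(z)=4-4z$, $g(z)=4+2z$, and $L=8+\delta$ with $\delta>0$. The
left side of \eqref{eq:affine} is below $3/4$, so the equilibrium is always
unique and globally attracting. Yet the left side of \eqref{eq:old} equals
$1/2+2/\delta$ at $\el=1$, which is unbounded as $\delta\to0$.

\subsection{Examples}

\subsubsection{The Case Distinction}
Theorem~1(a) of \cite{hysim} predicts $\ea=0$ whenever $\pl/h(1)\le\pa/g(0)$.
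This test evaluates congestion at $\el=0$, whereas Theorem~\ref{thm:eq}(a)
evaluates it at $\el=1-F(x^\dagger)$. To see the difference, take $f(z)=2-2z$,
$g\equiv1$, $L=4$, and $(\pl,\pa)=(1.4,0.4)$. Both \eqref{eq:old} and the earlier
test hold. However, $X\equiv1/2$ and $S\equiv0.1$, so the unique equilibrium is
$(\el,\ea)=(0.5,0.1)$.

\subsubsection{Uniqueness without Convergence}
In the original model, take $f(z)=4-4z$, $g(z)=4+2z-z^2$, and $L=33/4$. Then
$\Gamma<2(1/4+1/4)=1$, so the equilibrium is unique at all prices. However,
$d(z)/z=1/(4z)+2+z$ increases on $[1/2,1]$. At $(\pl,\pa)=(37/48,0)$, the states
$(2/3,1/3)$ and $(1/4,3/4)$ form a two-cycle. By continuity,
$\varphi_\rho(1/2)<\varphi_\rho(1)$ for small $\rho>0$. The construction in
Theorem~\ref{thm:all} therefore also gives two-cycles with $\pa>0$.

\subsubsection{Convergence without Uniqueness}
The simulations in \cite{hysim} use $f(z)=1.8-0.8z^{0.8}$, $g(z)=1+0.2z^{0.6}$,
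and $L\in[6,10]$. Here $\Gamma(1,y)\to\infty$ as $y\to1$, so an open set of
prices has at least three equilibria. On the other hand,
\[
d(z)-zd'(z)=L-2.8+0.16z^{0.8}-0.08z^{0.6}>0 .
\]
Hence this market converges at all prices and from all initial states.

\subsubsection{Longer Cycles}
Theorem~\ref{thm:two} does not say that two-cycles are the only non-convergent
behavior. Let $\psi:[0,1]\to(0,1]$ be any twice continuously differentiable map.
Put
\[
d=1/\psi,\quad g(z)=1+M(3z-z^2),\quad L=d(1)+g(1),
\]
and $f=L-d-g$. For large $M$, the function $d+g$ is increasing and concave, so
this is an instance of the original model. At $(\pl,\pa)=(1,0)$, states with
$\eb=0$ evolve by $\ea\mapsto\psi(\ea)$. Hence cycles of every period can occur.

\section{Conclusion}

Under Assumptions~\ref{as:fg} and~\ref{as:F}, we obtained necessary and
sufficient conditions for uniqueness and for global convergence in the user layer
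of HySIM. Uniqueness at all prices is decided by the feedback gain, and
convergence is decided by two-cycles. We did not study price competition or
commission bargaining. Theorem~\ref{thm:eq} supplies the demand correspondence
that these layers need when the user equilibrium is not unique. Another open
direction is a market with several databases, where the planar argument no longer
applies.

\appendix

\subsection{Proof of Lemma~\ref{lem:planar}}

We adapt the classical index argument that a closed orbit of a planar vector
field encloses a zero. On $I^2$, define
\[
V(u,v)=\bigl(\Phi(u,v)-u,\ \Phi(v,u)-v\bigr).
\]
By \eqref{eq:no2}, all zeros of $V$ lie on the diagonal. Call a directed segment
of positive length, with unit direction $\tau$, \emph{forward} if $V\ne0$ on the
closed segment and $V\cdot\tau>0$ on its relative interior.

Let $W=\{(u,v)\in I^2:u\le v\}$. The field $V$ commutes with the reflection
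$(u,v)\mapsto(v,u)$. Hence the \emph{folding} map
\[
(u,v)\mapsto(\min\{u,v\},\max\{u,v\})
\]
turns a forward segment into one or two forward segments in $W$.

\emph{Step 1: No closed path in $W$ consists of finitely many forward segments.}
Suppose that there is such a path. Subdivide it at all endpoints and crossings,
so that any two pieces coincide or meet at most in a common endpoint. Coinciding
pieces have the same direction, since $V\cdot\tau>0$ in their interior. We obtain
a closed walk in a finite directed graph with no pair of opposite edges. This
walk contains a directed cycle, which is a simple closed polygon of forward
segments.

Traverse this polygon. At each corner, turn the direction $\tau$ through the
normalized convex combinations of the incoming and outgoing directions, which are
not opposite. Throughout, $V\ne0$ and $V\cdot\tau\ge0$. Thus $(1-s)V+s\tau\ne0$
for all $s\in[0,1]$, and $V$ has the same winding number as $\tau$. This number
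is $\pm1$, because the signed exterior angles of a simple polygon sum to
$\pm2\pi$.

Therefore $V$ has a zero inside the polygon. The inside is an open subset of the
convex set $W$, so it misses the diagonal. This is a contradiction.

\emph{Step 2: A solution traces a path of forward segments.}
If $V(x_{t-1},x_t)=0$ for some $t$, the solution is constant from then on, and we
are done. So assume that this never happens.

Whenever $x_{t+1}\ne x_{t-1}$, let $e_t$ be the horizontal segment from
$(x_{t-1},x_t)$ to $(x_{t+1},x_t)$, and let $\tau_t$ be its direction. For
$(u,x_t)\in e_t$, monotonicity gives $\Phi(u,x_t)\ge x_{t+1}$ if $e_t$ points
right, and $\Phi(u,x_t)\le x_{t+1}$ if it points left. In both cases,
\begin{equation}\label{eq:push}
V(u,x_t)\cdot\tau_t\ge|x_{t+1}-u| .
\end{equation}
The final point of $e_t$ is the reflection of $(x_t,x_{t+1})$, so $V\ne0$ there
as well. Hence $e_t$ is forward. Folding identifies $(x_{t+1},x_t)$ with
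$(x_t,x_{t+1})$, so the folded segments join into one continuous path in $W$.

\emph{Step 3: $x_{t+1}-x_{t-1}\to0$.}
Otherwise, a subsequence of the segments $e_t$ has a common direction $\tau$ and
converges to a segment $e$ of positive length. Choose a point $z$ in the relative
interior of $e$. Passing to the limit in \eqref{eq:push} gives $V(z)\cdot\tau>0$.

Choose $\delta>0$ so small that $z\pm\delta\tau$ lie in the relative interior of
$e$, and that $V\cdot\tau'>0$ within distance $2\delta$ of $z$ for all unit
vectors $\tau'$ near $\tau$. Along the subsequence, pick points
$z_t^\pm\in e_t$ with $z_t^\pm\to z\pm\delta\tau$.

For large $s<t$ in the subsequence, the straight segment from $z_t^-$ to $z_s^+$
lies in $I^2$, within distance $2\delta$ of $z$. Its direction is near $\tau$, so
it is forward. Fold it, and append it to the part of the folded path that runs
from the image of $z_s^+$ to the image of $z_t^-$. The result is a closed path of
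forward segments in $W$, which contradicts Step~1.

\emph{Step 4: $x_{t+1}-x_t\to0$.}
Suppose that $(x_{t-1},x_t)\to(u,v)$ along a subsequence. By Step~3,
$x_{t+1}\to u$ and $x_{t+2}\to v$ along it. Thus $\Phi(u,v)=u$ and $\Phi(v,u)=v$,
and \eqref{eq:no2} gives $u=v$. The claim follows by compactness.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:local}}

\emph{Step 1: Boundary cases.}
If $p=0$ or $q\le0$, then $\Phi$ does not depend on $u$. It also does not depend
on $u$ in the range $u>1$. So if $p=0$, or $q\le0$, or $J$ contains a point above
one, there is an open interval $U\subset J$ on which $\Phi(u,v)=\Phi(v,v)=v$.
Then \eqref{eq:local} holds with $k=1$ and $\varepsilon=-1$.

We may now assume that $p,q>0$. Replacing $J$ by its interior, we may also assume
that $J\subset(0,1)$ is open. By \eqref{eq:Phi}, $ch(c)\ge\pl$ on $J$. This
inequality is strict, because $ch(c)$ is strictly increasing and $J$ is open.
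Thus, near each point $(c,c)$ with $c\in J$,
\begin{equation}\label{eq:smooth}
\Phi=\frac{q}{h(v)-g(F(v)-F(Y))},\quad Y=\frac{p}{h(u)-q/v},
\end{equation}
and $0<Y<v<1$. In particular, $\Phi$ is continuously differentiable there.

\emph{Step 2: The non-degenerate case.}
Suppose that $\partial_1\Phi(c,c)\ne1$ for some $c\in J$. Since $\Phi(v,v)=v$,
the mean value theorem gives
\[
\Phi(u,v)-u=\bigl(\partial_1\Phi(\xi,v)-1\bigr)(u-v)
\]
near $(c,c)$, for some $\xi$ between $u$ and $v$. So \eqref{eq:local} holds with
$k=1$ on a small interval around $c$.

\emph{Step 3: Degeneracy forces analyticity.}
Suppose instead that $\partial_1\Phi(c,c)=1$ on all of $J$. For $c\in J$, define
\begin{gather*}
\gamma(c)=h(c)-q/c,\qquad a(c)=F(c)-F(p/\gamma(c)),\\
m(\gamma)=pF'(p/\gamma)/\gamma^2>0 .
\end{gather*}
By \eqref{eq:smooth}, the identity $\Phi(c,c)=c$ means that $g(a(c))=\gamma(c)$.
Moreover,
\[
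\gamma'=h'+q/c^2>0,\qquad a'=F'(c)+m\gamma'>0,
\]
so $g'(a(c))=\gamma'/a'$. Differentiating \eqref{eq:smooth} in $u$ gives
\[
1=\frac{c^2}{q}\,g'(a)\,m\,h'(c)
=\left(\frac{c^2\gamma'}{q}-1\right)\frac{m\gamma'}{F'(c)+m\gamma'} .
\]
Equivalently, $(c^2m/q)(\gamma')^2-2m\gamma'-F'(c)=0$. This quadratic has exactly
one positive root, so
\[
\gamma'=\frac{q}{c^2}\left(1+\sqrt{1+\frac{c^2F'(c)}{q\,m(\gamma)}}\right).
\]
By Assumption~\ref{as:F}, the right side is analytic in $(c,\gamma)$. Solutions
of an analytic differential equation are analytic. Hence $\gamma$, $h$, and $a$
are analytic on $J$. Since $a'>0$, the function $g=\gamma\circ a^{-1}$ is
analytic on the open interval $a(J)$. By \eqref{eq:smooth}, $\Phi$ is analytic
near each point $(c,c)$ with $c\in J$.

Fix a small square around one such point. On this square, $\Phi(u,v)-u$ vanishes
on the diagonal, but by \eqref{eq:no2} it does not vanish identically. Expanding
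in powers of $u-v$ gives
\[
\Phi(u,v)-u=(u-v)^kR(u,v),
\]
where $k\ge1$, and $R$ is analytic and not identically zero on the diagonal.
Choose $c^*$ with $R(c^*,c^*)\ne0$. Then \eqref{eq:local} holds on a small
interval $U$ around $c^*$, with $\varepsilon=\sgn R(c^*,c^*)$.
\hfill$\square$

\end{document}
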